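\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\ul}{\underline\lambda}
\newcommand{\uh}{\underline h}

\title{The limit distribution of a multicolored random reinforced urn model: Dirichlet bounds and rigidity, with an application to multi-armed bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaled composition of a random reinforced urn with multiple drawing converges to a random vector whose distribution is unknown in general. We determine this distribution up to constant factors. The sample sizes are i.i.d.\ and bounded. The reinforcement vectors are i.i.d., with possibly correlated entries that are at least one and have finite moments of all orders. Sampling is with replacement, or without replacement from an urn that permits a one-color sample of each color. In suitable coordinates, the limit has a continuous density that lies between two positive multiples of a Dirichlet density on the whole open simplex. Among reinforcements with finite variance, the moment condition is necessary for these bounds to hold at every initial composition. We also identify what the exact distribution depends on. Consider two such urns with the same sampling rule, the same means, maximal sample size $K$, and reinforcements with an exponential moment. Their limit distributions differ for almost all initial compositions, unless the reinforcements of every set of at most $K$ colors have the same joint law. Finally, we find the exact order of the expected regret when the urn is used as a bandit policy. It has a phase transition in the initial weight of the optimal arms.
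\end{abstract}

\section{Introduction}\label{sec1}

In the urn of Eggenberger and P\'olya \cite{EP}, one ball is drawn at each stage and returned with $m$ further balls of its color. If the initial composition is $b=(b_1,\dots,b_d)$, the proportions of the colors converge to a Dirichlet vector with parameter $b/m$. This formula gives, in particular, the probability that early chance leaves some colors with a very small share.

The random reinforced urn (RRU) replaces $m$ by a random number whose distribution depends on the color. Muliere, Paganoni and Secchi \cite{MPS} showed that a color with strictly the largest mean takes over the urn. May and Flournoy \cite{MF} found the growth rate of the inferior color, and showed that the power of the test for equal means is a function of a random limit. For equal means, Aletti, May and Secchi proved that the limit proportion has no atoms \cite{AMS09} and characterized its law by a functional equation \cite{AMS12}. With one draw per stage, the colors become independent branching processes in continuous time \cite{Ath,AK}. The limits are then functions of independent random variables; see \cite{ZHCC,J06,J24}.

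This independence is lost when several balls are drawn together, and much less is known. For two colors and a common deterministic reinforcement, Chen and Wei \cite{CW} proved that the limit is absolutely continuous, and their simulations resembled Beta distributions. Chen and Kuba \cite{CK} computed the moments and showed that the limit is not a Beta variable. Kuba and Sulzbach \cite{KS} proved that the density is bounded when both initial counts are at least the reinforcement, and asked for more precise information on such limit laws. Absolute continuity for a bounded random reinforcement common to both colors is treated in \cite{ALS}. Crimaldi, Louis and Minelli \cite{CLM22,CLM23} obtained limit theorems and tests for two colors with random sample sizes and color-dependent reinforcements.

Yang, Hu, Li and Bai \cite{YHLB} introduced the multicolored RRU with multiple drawing (the MMRU model), in which the reinforcements of different colors may be correlated. Let $m_1\ge\dots\ge m_d$ be the reinforcement means, $H_{nk}$ the number of balls of color $k$ after $n$ stages, and $Z_{nk}$ their proportion. They proved that $n^{1-m_k/m_1}Z_{nk}$ has a positive limit $\tilde Z_k$ for every $k$. These limits govern the sample sizes and the power of their test, and similar limits appear in the urn bandit of \cite{YYJ}. Their distribution is left undetermined in \cite{YHLB}. The simulations in Section 6.1 of that paper suggest that correlation may affect it, and also that, for a given initial composition, it depends only on the first moments of the reinforcements.

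The present paper addresses these questions for i.i.d.\ bounded sample sizes and i.i.d.\ reinforcements that are at least one and have all moments finite. The precise setting, including a condition on $b$ for sampling without replacement, is in Section \ref{sec2}. All the limits $\tilde Z_k$ are encoded by the point $\zeta$ of the simplex with coordinates
\begin{equation}\label{zeta}
\zeta_k=\lim_{n\to\infty}\frac{H_{nk}^{1/m_k}}{\sum_{j=1}^dH_{nj}^{1/m_j}}.
\end{equation}
Our main result, Theorem \ref{thD}, states that $\zeta$ has a continuous density $f_b$ with
\[
c\prod_{k=1}^dz_k^{b_k-1}\le f_b(z)\le C\prod_{k=1}^dz_k^{b_k-1}
\]
on the entire open simplex. Thus P\'olya's formula survives, up to a bounded factor, under multiple drawing, unequal means and arbitrary dependence between the colors. To our knowledge, such bounds were not known even for the two-color urn of \cite{CW}. Theorem \ref{thN} shows that the moment condition is sharp.

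The means and $b$ therefore determine the probability of every limiting event up to a constant factor. They do not determine it exactly. By Theorem \ref{thR}, changing any mixed moment that involves no more colors than can be drawn at once changes the limit law for almost all initial compositions. Under an exponential moment, this classifies the reinforcements with given means that have the same limit laws. As an application, Theorem \ref{thB} gives the order of the expected regret of the urn policy, which can exceed its almost sure order by a power of $n$.

The proofs use a continuous-time clock modeled on that of Athreya and Karlin \cite{AK}. It does not make the colors independent, but it gives each color a martingale. We compare the joint law of the martingale limits with a Gaussian kernel whose covariance is frozen along a target trajectory. Freezing coefficients is the classical parametrix idea; see \cite{DH,FP} for related probabilistic uses. The difficulty here is uniformity near the faces of the simplex, where different colors start to grow at widely separated times. We handle it with a pair of test functions for each set of growing colors, and join the resulting estimates with a bounded loss.

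Section \ref{sec2} fixes the notation and assumptions. Section \ref{sec3} states the results on the limit distribution, and Section \ref{sec4} gives the application to bandits. Appendix \ref{appA} proves the main results from the technical lemmas of Appendix \ref{appB} and the elementary facts of Appendix \ref{appC}.

\section{Notation and Assumptions}\label{sec2}

There are $d\ge2$ colors, and $[d]=\{1,\dots,d\}$. For a vector $h$ with nonnegative entries and $B\subset[d]$, put $h_B=\sum_{k\in B}h_k$ and $|h|=h_{[d]}$. The Euclidean norm is $\|\cdot\|$, and $\mathbb S=\{z\in(0,1)^d:|z|=1\}$ carries the measure $dz_1\cdots dz_{d-1}$.

The urn starts from $H_0=b$. At stage $n$ a sample of $N_n$ balls is drawn, of which $X_{nk}$ have color $k$. The replacement matrix is $\mathrm{diag}(A_{n1},\dots,A_{nd})$, so that
\[
H_{nk}=H_{n-1,k}+A_{nk}X_{nk},\qquad S_n=|H_n|,\qquad Z_{nk}=H_{nk}/S_n.
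\]
The following conditions hold throughout.
\begin{enumerate}[label=\Roman*.]
\item The size $N_n$ is independent of the past and is distributed as $N$, where $1\le N\le K$ and $\PP(N=K)>0$. We put $\bar N=\E N$.
\item Given $N_n$ and the past, the sample is drawn in one of two ways.

(a) \emph{Without replacement.} The vector $X_n$ is multivariate hypergeometric, and the reinforcements are integers. We call $b$ \emph{admissible} if it has integer entries, $|b|\ge K$, and $\PP(N\le b_k)>0$ for every $k$.

(b) \emph{With replacement.} The vector $X_n$ is multinomial with probabilities $Z_{n-1,k}$. Every $b\in(0,\infty)^d$ is admissible.
\item The vector $A_n$ is independent of $N_n$, $X_n$ and the past. It is distributed as a vector $A\in[1,\infty)^d$ with $\E|A|^2<\infty$. The entries of $A$ may be dependent.
\end{enumerate}
From now on $A_k$ denotes the $k$th entry of $A$. Put $m_k=\E A_k$ and $q_{kl}=\E A_kA_l$. We label the colors so that
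\[
m_1=\dots=m_{d_0}>m_{d_0+1}\ge\dots\ge m_d,
\]
and write $I=\{1,\dots,d_0\}$ and $J=[d]\setminus I$. The set $J$ may be empty.

\begin{assumption}\label{as1}
$\E|A|^j<\infty$ for every $j\ge1$.
\end{assumption}

\begin{remark}
Unlike \cite{YHLB}, we do not let the laws of $N_n$ and $A_n$ vary with the stage or the past. Admissibility in case II(a) cannot simply be dropped. If $b=(1,1)$, $N=2$ and $A=(1,1)$, the first stage surely leads to $(2,2)$, and the exponents in Theorem \ref{thD} are those of $(2,2)$.
\end{remark}

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they may depend on $b$, $d$ and the laws of $N$ and $A$. We write $x\asymp y$ if $cy\le x\le Cy$.

\section{The limit distribution}\label{sec3}

\subsection{Dirichlet bounds}

We first relate $\zeta$ to the limits obtained in \cite[Section 3]{YHLB}. For $w\in(0,\infty)^d$ define
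\[
\Phi_k(w)=(\bar Nm_1)^{m_k/m_1-1}\,w_k\,w_I^{-m_k/m_1},\qquad k\in[d].
\]

\begin{lemma}\label{le1}
The limit \eqref{zeta} exists and belongs to $\mathbb S$ almost surely. Moreover,
\[
\tilde Z_k:=\lim_{n\to\infty}n^{1-m_k/m_1}Z_{nk}=\Phi_k(\zeta_1^{m_1},\dots,\zeta_d^{m_d})\quad\text{a.s.}
\]
\end{lemma}

For $k\in I$, the variable $Z_k:=\tilde Z_k$ is the limit proportion of color $k$. Given $\bar N$ and the means, the vectors $\zeta$ and $\tilde Z$ determine each other.

\begin{theorem}\label{thD}
Under Assumption \ref{as1}, for every admissible $b$, the vector $\zeta$ has a continuous density $f_b$ on $\mathbb S$, and
\begin{equation}\label{dir}
c\prod_{k=1}^dz_k^{b_k-1}\le f_b(z)\le C\prod_{k=1}^dz_k^{b_k-1}\qquad\text{for all }z\in\mathbb S.
\end{equation}
\end{theorem}

In the original coordinates this reads as follows.

\begin{corollary}\label{co1}
Suppose that Assumption \ref{as1} holds and $b$ is admissible.
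\begin{enumerate}[label=(\roman*)]
\item Let $\eta_1,\dots,\eta_d$ be independent Gamma variables with shapes $b_k/m_k$ and scale one. Then $\PP(\tilde Z\in E)\asymp\PP(\Phi(\eta)\in E)$, uniformly over Borel sets $E$.
\item If $d_0\ge2$, then $(Z_1,\dots,Z_{d_0})$ has a density between two positive multiples of the Dirichlet density with parameter $(b_1/m_1,\dots,b_{d_0}/m_1)$.
\item For $j\in J$ and $x\ge1$, we have $\PP(\tilde Z_j\le1/x)\asymp x^{-b_j/m_j}$ and $\PP(\tilde Z_j\ge x)\asymp x^{-b_I/m_j}$.
\end{enumerate}
\end{corollary}

For the two-color urn with deterministic reinforcement $m$ and admissible $b$, part (ii) shows that the density is bounded exactly when $b_1,b_2\ge m$. So the sufficient condition of \cite[Theorem 3]{KS} is also necessary in this case, for every sample size.

The next result is a converse to Theorem \ref{thD}.

\begin{theorem}\label{thN}
Assume only conditions I--III. Suppose that for every admissible $b$ the law of $\zeta$ is bounded by a multiple of the Dirichlet law with parameter $b$. Then Assumption \ref{as1} holds.
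\end{theorem}

\subsection{Dependence on the replacement matrix}

Consider two urns with the same drawing rule and the same law of $N$. Let $A$ and $A'$ be their reinforcement vectors, and let $\nu_b$ and $\nu_b'$ be the laws of $\zeta$. Call a multi-index $\alpha$ \emph{visible} if it has at most $K$ nonzero entries, and write $A^\alpha=\prod_kA_k^{\alpha_k}$.

\begin{theorem}\label{thR}
Suppose that $A$ and $A'$ satisfy Assumption \ref{as1} and that $\E A=\E A'$.
\begin{enumerate}[label=(\roman*)]
\item If $(A_k)_{k\in B}$ and $(A'_k)_{k\in B}$ have the same law for every set $B$ of at most $K$ colors, then $\nu_b=\nu'_b$ for every admissible $b$.
\item If $\E A^\alpha\ne\E(A')^\alpha$ for some visible $\alpha$, then $\nu_b\ne\nu'_b$ for all but $o(M^d)$ of the admissible $b\in\{1,\dots,M\}^d$, as $M\to\infty$. In case II(b), also $\nu_b\ne\nu'_b$ for Lebesgue almost every $b\in(0,\infty)^d$.
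\end{enumerate}
If $\E e^{\epsilon|A|}<\infty$ for some $\epsilon>0$, then exactly one of the hypotheses of (i) and (ii) holds.
\end{theorem}

In particular, for $K\ge2$ any change of a variance or a correlation changes the limit law for almost all initial compositions.

\begin{remark}
Cases a and b of \cite[Section 6.1]{YHLB} have means $(4,4,1)$, and their second moments differ only in $\E A_2^2$. For this pair, the proof of Theorem \ref{thR} can be run with a function of $Z_1/Z_2$. So the law of $Z_1$ itself differs in the two cases for almost all $b$, and dependence on first moments alone holds only in the sense of Corollary \ref{co1}. Theorem \ref{thR} does not decide the question at one prescribed $b$. Nor does it cover distinct marginals that share all their moments.
\end{remark}

\section{Application to multi-armed bandits}\label{sec4}

Following \cite{YHLB}, regard the colors as arms, $X_{nk}$ as the number of plays of arm $k$ at stage $n$, and $A_{nk}$ as the payoff per play. Suppose that $J\ne\varnothing$. The expected regret is
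\[
\mathrm{Reg}_n=\sum_{k\in J}(m_1-m_k)\,\E\sum_{i=1}^nX_{ik}.
\]
Let $m_*=m_{d_0+1}$ be the best suboptimal mean, and put
\[
\theta=m_*/m_1,\qquad \kappa=b_I/m_*.
\]
By \cite{YHLB}, the number of suboptimal plays is almost surely of order $n^\theta$. However, Corollary \ref{co1}(iii) shows that $\tilde Z_{d_0+1}$ has infinite mean when $\kappa\le1$. For one draw and deterministic payoffs, this heavy tail can already be read from the Gamma limits in \cite{J06}. The next theorem gives its effect on the regret in general.

\begin{theorem}\label{thB}
Suppose that Assumption \ref{as1} holds, $b$ is admissible and $J\neq\varnothing$. Then, for $n\ge2$,
\[
\mathrm{Reg}_n\asymp\begin{cases}
n^\theta,&\kappa>1,\\
n^\theta\log n,&\kappa=1,\\
n^{1-\kappa(1-\theta)},&\kappa<1.
\end{cases}
\]
\end{theorem}

Thus the expected regret has the almost sure order exactly when the total initial weight of the optimal arms exceeds the best suboptimal mean. The sample sizes and the correlations do not move this threshold. If $\bar m$ is a known upper bound for the means, giving each arm initial weight at least $\bar m$ guarantees the order $n^\theta$.

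\appendix

\section{Proofs of main results}\label{appA}

We begin with notation that is used in all three appendices.

\emph{Continuous time.} Let $H(t)$ be the urn in which a stage occurs at rate $|h|/\bar N$ when the composition is $h$. Its jump chain is $(H_n)$. For one stage from $h$, write $X$ for the sample and $Y_k=A_kX_k$ for the increment. Let $\Pi_h[\,\cdot\,]$ be $|h|/\bar N$ times the expectation over that stage. The generator and its space-time version are
\[
\cL F(h)=\Pi_h[F(h+Y)-F(h)],\qquad \cA=\partial_t+\cL.
\]
By Lemma \ref{leC2}, $e^{-m_kt}H_k(t)\to W_k\in(0,\infty)$ almost surely. Put $V_k=m_k^{-1}\log W_k$. The process started from $b$ stays in
\[
\mathcal H=\{h: h_k\in\{b_k\}\cup[b_k+1,\infty)\text{ for all }k\},
\]
where only integer vectors are included in case II(a). We fix $a$ with $\PP(|A|\le a)\ge1/2$.

\emph{Test functions.} For $v\in\mathbb R^d$, put $\lambda_k=\lambda_k(t)=e^{m_k(t+v_k)}$. This is the trajectory that corresponds to $V=v$. Let $B\subset[d]$ be nonempty, $U=[d]\setminus B$, and $\ul=\min_{k\in B}\lambda_k$. For $k,l\in B$ define
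\[
\gamma_{kl}=q_{kl}\Big(\frac{\delta_{kl}}{\lambda_k}+\frac{\rho_2}{\lambda_B}\Big),\qquad
\Gamma(t)=\int_t^\infty\gamma(\tau)\,d\tau,\qquad
\xi_k=\frac{h_k}{\lambda_k}-1,\qquad y_k=\sqrt{\lambda_k}\,\xi_k,
\]
where $\rho_2=\E[N(N-1)]/\bar N$. Put $Q=\xi^\top\Gamma^{-1}\xi$ and $D=(\det\Gamma)^{-1/2}$. The matrix $(q_{kl})$ is positive semidefinite and $q_{kk}\ge1$. Hence, comparing matrices as quadratic forms,
\begin{equation}\label{comp}
\gamma\asymp\Gamma\asymp\mathrm{diag}(1/\lambda_k),\qquad Q\asymp\|y\|^2,\qquad D\asymp\prod_{k\in B}\sqrt{\lambda_k}.
\end{equation}
For parameters $p,r\ge1$, the two test functions are
\[
G=e^{b_Ut}D\,e^{-Q/2}\,\II(h_U=b_U),\qquad
\tilde G=e^{b_Ut}D\Big(1+\frac Q{2p}\Big)^{-p}\prod_{k\in U}h_k^{-r}.
\]
We add the subscript $B$ to $D$ and $\tilde G$ when needed. A state $h\in\mathcal H$ is \emph{$(B,R)$-good at time $t$} if $h_U=b_U$ and $\|y\|^2\le R$. In such a state the colors of $B$ are close to their targets, and the other colors have never been drawn. No constant below depends on $v$, $t$ or $h$ unless we say so.

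\begin{proof}[Proof of Lemma \ref{le1}]
Since $e^{-t}H_k(t)^{1/m_k}\to e^{V_k}$, we have $\zeta_k=e^{V_k}/\sum_je^{V_j}$. Also $H_{nk}/S_n^{m_k/m_1}\to W_k/W_I^{m_k/m_1}$. The conditional mean of $S_{n+1}-S_n$ is $\bar N\sum_km_kZ_{nk}$, which tends to $\bar Nm_1$, and the conditional variance is bounded. So $S_n/n\to\bar Nm_1$ by the martingale strong law, and $\tilde Z=\Phi(W)$. Finally, $\Phi$ is invariant under $w\mapsto(x^{m_k}w_k)_k$ for $x>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thD}]
Write $v^*=\max_kv_k$. We show that $V$ has a continuous density $g$ such that
\begin{align}
g(v)&\le Ce^{-c|v^*|}\exp\Big(\sum_kb_k(v_k-v^*)\Big)&&\text{for all }v,\label{gup}\\
g(v)&\ge c\exp\Big(\sum_kb_kv_k\Big)&&\text{if }-1\le v^*\le0.\label{glow}
\end{align}
The change of variables $v_k=\log z_k+\tau$ then gives
\[
f_b(z)=\frac1{z_1\cdots z_d}\int_{\mathbb R}g(\log z_1+\tau,\dots,\log z_d+\tau)\,d\tau.
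\]
Since $1/d\le\max_kz_k\le1$, this yields \eqref{dir}. Continuity of $f_b$ follows by dominated convergence.

\emph{Step 1: existence of $g$.} Take $B=[d]$, write $G_v$ for $G$, and put
\[
g_t(v)=c_d\,\E G_v(t,H(t)),\qquad c_d=(2\pi)^{-d/2}m_1\cdots m_d.
\]
Each $g_t$ is continuous. For $v$ in a compact set, Lemma \ref{leB2} applies from a common time $t_0$, at which $\tilde G\le D$ is bounded. By part (ii) of that lemma, $g_t$ converges locally uniformly to a continuous function $g$.

Let $\psi$ be continuous with compact support, and put $\Psi_t=c_d\int\psi(v)G_v(t,H(t))\,dv$. To identify $g$ as the density of $V$, it suffices to show that $\Psi_t$ is bounded and tends to $\psi(V)$ almost surely. Boundedness follows from \eqref{comp}, the relation $dv_k=d\lambda_k/(m_k\lambda_k)$, and the identity
\[
\int_0^\infty\lambda^{-1/2}e^{-c(x-\lambda)^2/\lambda}\,d\lambda=\sqrt{\pi/c},\qquad x\ge0.
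\]
For the limit, substitute $u_k=e^{m_kt/2}\xi_k$, and let $\Sigma_t(v)=(e^{(m_k+m_l)t/2}\Gamma_{kl})_{k,l}$. With $\varphi(\cdot\,;\Sigma)$ denoting the centered normal density,
\[
\Psi_t=\int\psi(v)\,\varphi(u;\Sigma_t(v))\prod_k(1+\xi_k)^{-1}\,du,
\]
where the integral is over the $u$ with all $\xi_k>-1$. Fix a path along which $e^{-m_kt}H_k(t)\to W_k$ for every $k$. On the support of $\psi$ the product is bounded, and the eigenvalues of $\Sigma_t(v)$ stay in a compact subset of $(0,\infty)$. For fixed $u$ we have $\xi\to0$ and $v\to V$. Moreover, $\Sigma_t(v)$ lies between the matrices $e^{\pm m_1\|v-V\|}\Sigma_t(V)$. Dominated convergence gives $\Psi_t-\psi(V)\int\varphi(u;\Sigma_t(V))\,du\to0$, as required.

\emph{Step 2: the upper bound.} Let $p_0$ and $r_0(\cdot)$ be as in Lemma \ref{leB1}. Choose $p_1\ge\max(p_0,d/2+|b|+1)$, and then, in turn, nondecreasing numbers $r_j\ge r_0(p_j)$ and $p_{j+1}=p_j+r_j$. Use the parameters $(p_j,r_j)$ in $\tilde G_B$ when $B$ has $j$ elements. Let $\lambda_*$ be the largest of the corresponding thresholds in Lemma \ref{leB1}. Define $t_k$ by $\lambda_k(t_k)=\lambda_*$, so that $t_k=-v_k+O(1)$.

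We let color $k$ join $B$ at time $t_k$, treating ties one at a time, and follow the quantity
\[
\Theta(t)=\exp\Big(-\sum_{k\in U}b_kt_k\Big)\,\E\tilde G_B(t,H(t)),\qquad t\ge t_0:=\max(0,\min_kt_k).
\]
While $B$ is constant, $\Theta$ grows by at most a constant factor, by Lemma \ref{leB2}(i). Suppose that $k$ joins a set $B$ of $j$ elements. At that time $D_{B\cup\{k\}}\asymp D_B$ and $1+y_k^2\ge ch_k$. Hence
\[
\Big(1+y_k^2+\sum_{l\in B}y_l^2\Big)^{-p_{j+1}}\le C\Big(1+\sum_{l\in B}y_l^2\Big)^{-p_j}h_k^{-r_j}.
\]
Since also $r_{j+1}\ge r_j$, $h\ge b$ and $e^{b_k(t-t_k)}=1$, again $\Theta$ grows by at most a constant factor. As $G\le C\tilde G$, we conclude that $g(v)\le C\Theta(t_0)$.

Suppose that $t_0>0$. Then $t_0=-v^*+O(1)$, and we start with a single color, $B=\{j\}$. At that time $\tilde G_B\le Ce^{b_Ut_0}/h_j$. By Lemma \ref{leC2}(ii),
\[
\Theta(t_0)\le Ce^{-ct_0}\exp\Big(-\sum_kb_k(t_k-t_0)\Big),
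\]
which gives \eqref{gup}.

Suppose that $t_0=0$. We start with $B=\{k:t_k\le0\}$, and $v_k\ge0$ for $k\in B$. The largest of all the $\lambda_k(0)$, say $\bar\lambda$, is attained in $B$ and is at least $e^{v^*}\ge1$. By \eqref{comp}, $\tilde G_B(0,b)\le C\bar\lambda^{d/2-p_1}$. Therefore
\[
\Theta(0)\le Ce^{-(|b|+1)v^*}\exp\Big(\sum_kb_kv_k\Big),
\]
which again gives \eqref{gup}.

\emph{Step 3: the lower bound.} We first fix the constants, in the following order. Start from the radius $R_0=d(Ka)^2$, and apply Lemma \ref{leB2}(iii) and Lemma \ref{leB3} alternately, $d$ times each, using each output radius as the next input. These radii do not depend on the parameter $M$ of Lemma \ref{leB3}. Let $L\ge1+|b|$ exceed all the thresholds given by Lemma \ref{leB2}(iii). Put $M=(Le^d)^{m_1}$, and let $S_*$ exceed all the thresholds given by Lemma \ref{leB3} for this $M$. Finally, fix an integer $T\ge\log L+d+1$ with $e^{T-1}\ge S_*$.

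Let $-1\le v^*\le0$. Now choose the times $t_k$ to be distinct integers with
\[
\log L-v_k\le t_k\le\log L-v_k+d.
\]
Then $L\le\lambda_k(t_k)\le M$. The set $B_0=\{k:t_k\le T\}$ contains an index with $v_k=v^*$.

Consider stages in which the sample has a single color and $|A|\le a$. Each adds between $1$ and $Ka$ balls of that color. Since $b_k\le\lambda_k(T)\le e^{m_1T}$ for $k\in B_0$, a bounded number of such stages brings each of these colors into $[\lambda_k(T),\lambda_k(T)+Ka]$. By admissibility, the rates of these stages are bounded below, and the total rate is bounded above along the way. So, with probability at least $c$, the state $H(T)$ is $(B_0,R_0)$-good and $|H(T)|\ge e^{T-1}\ge S_*$.

The intervals $[t_k-1,t_k]$, $k\notin B_0$, lie in $[T,\infty)$ and have disjoint interiors. On each of them we use Lemma \ref{leB3} to add $k$ to $B$. Between them we use Lemma \ref{leB2}(iii). The ratios of the $D$'s telescope up to constants, because $D_{B\cup\{k\}}(t_k)\asymp D_B(t_k-1)$. Color $k$ belongs to $U$ for a time at most $t_k$. With $T'=\max(T,\max_kt_k)$ and $R$ one of the radii fixed above, the Markov property gives
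\[
\PP\big(H(T')\text{ is }([d],R)\text{-good}\big)\ge\frac{c}{D_{[d]}(T')}\exp\Big(-\sum_kb_kt_k\Big).
\]
From such a state, the first inequality of Lemma \ref{leB2}(iii) bounds the conditional mean of $G_v(t,H(t))$ below by $cD_{[d]}(T')$ for all $t\ge T'$. Hence $g(v)\ge c\exp(-\sum_kb_kt_k)$, which is \eqref{glow}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co1}]
The point of $\mathbb S$ proportional to $(\eta_k^{1/m_k})_k$ has a density proportional to
\[
\prod_kz_k^{b_k-1}\int_0^\infty x^{|b|-1}\exp\Big(-\sum_k(xz_k)^{m_k}\Big)dx.
\]
The integral is bounded away from zero and infinity on $\mathbb S$. So Theorem \ref{thD} and Lemma \ref{le1} give (i). Next, $(\eta_k/\eta_I)_{k\in I}$ is Dirichlet, which gives (ii). Finally, $\Phi_j(\eta)$ is a multiple of $\eta_j\eta_I^{-m_j/m_1}$, where $\eta_I$ is independent of $\eta_j$ and has shape $b_I/m_1$. A Gamma variable of shape $\beta$ has all positive moments and is less than $\epsilon\le1$ with probability of order $\epsilon^\beta$. This gives (iii).
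\end{proof}

\begin{proof}[Proof of Theorem \ref{thN}]
Fix $j\ne k$ and let $x$ be large. With probability at least $c\,\PP(A_j>x)$, the first sample contains only color $j$ and its reinforcement exceeds $x$. From the resulting state, Lemma \ref{leC2}(i) and the inequalities of Chebyshev and Markov give $W_j\ge x/2$ and $W_k\le4b_k$ with probability at least $1/2$. In that event $\zeta_k\le Cx^{-1/m_j}$. The assumed bound gives $\PP(\zeta_k\le\epsilon)\le C\epsilon^{b_k}$. Hence $\PP(A_j>x)\le Cx^{-b_k/m_j}$, and $b_k$ can be taken arbitrarily large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thR}]
A sample contains at most $K$ colors, so in (i) the two urns have the same transition law. The last assertion of the theorem holds because a law with an exponential moment is determined by its moments. It remains to prove (ii).

Put $\delta_\alpha=\E A^\alpha-\E(A')^\alpha$. Let $\ell\ge2$ be the least order $|\alpha|$ of a visible $\alpha$ with $\delta_\alpha\ne0$. Take a purely imaginary vector $s$ with $\sum_km_ks_k=0$. Then $W^s=\prod_k\zeta_k^{m_ks_k}$ is a function of $\zeta$ of modulus one, and $H(t)^s\to W^s$. We compare its expectations $\E_hW^s$ and $\E'_hW^s$ in the two urns started from $h$. In Steps 1 and 2, constants do not depend on the initial composition.

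\emph{Step 1: an expansion.} Put $\uh=\min_kh_k$. Let $\cS_j$ be the class of smooth functions $F$ on $\{\uh\ge2K\}$ such that $h^\alpha\partial^\alpha F=O(\uh^{-j})$ for each $\alpha$. For $\alpha\ne0$ put $c_\alpha(h)=h^{-\alpha}\Pi_h[X^\alpha]$. By Lemma \ref{leC1}, in case II(b) this equals
\begin{equation}\label{calpha}
c^0_\alpha(h)=\sum_{\beta\le\alpha}S(\alpha,\beta)\,\rho_{|\beta|}\,h^{\beta-\alpha}|h|^{1-|\beta|}.
\end{equation}
Here the sum is over the $\beta$ with the same support as $\alpha$, and $S(\alpha,\beta)>0$ is a product of Stirling numbers of the second kind. In case II(a), $c_\alpha$ is a rational function with $c_\alpha-c^0_\alpha\in\cS_{|\alpha|}$. In both cases $c_\alpha\in\cS_{|\alpha|-1}$, and $c_\alpha=c_\alpha^0=0$ if $\alpha$ is not visible. Define
\[
\cL_i=\sum_{|\alpha|=i}\frac{\E A^\alpha}{\alpha!}\,c_\alpha\,h^\alpha\partial^\alpha,\qquad
\cR F(h)=\int_0^\infty F(e^{m_1\tau}h_1,\dots,e^{m_d\tau}h_d)\,d\tau.
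\]
The operator $\cL_i$ maps $\cS_j$ into $\cS_{i+j-1}$, and $\cL_1=\sum_km_kh_k\partial_k$. For $j\ge1$, the operator $\cR$ preserves $\cS_j$, and $\cL_1\cR F=-F$ on this class. Since $Y\ge0$, Taylor's formula gives $\cL F=\sum_{i\le\ell}\cL_iF+O(\uh^{-\ell})$ for $F\in\cS_0$. Set
\[
F_0=h^s,\qquad F_j=\cR\sum_{i=2}^{j+1}\cL_iF_{j+1-i}\in\cS_j\quad(1\le j<\ell),\qquad F=\sum_{j<\ell}F_j.
\]
As $\cL_1F_0=0$, the terms $\cL_iF_j$ with $i+j\le\ell$ cancel. Thus $\cL F=O(\uh^{-\ell})$. Also $F$ is bounded and $F(H(t))\to W^s$. Dynkin's formula and Lemma \ref{leC2}(ii) give
\[
|\E_hW^s-F(h)|\le C\sum_k\int_0^\infty\E_hH_k(t)^{-\ell}\,dt\le C\uh^{-\ell}.
\]
The two urns have the same $\cL_i$ for $i<\ell$, and hence the same $F_j$ for $j<\ell-1$. Subtracting the two expansions, we obtain
\begin{equation}\label{diff}
\E_hW^s-\E'_hW^s=h^s\,\cR P_s(h)+O(\uh^{-\ell}),\qquad
P_s=\sum_{|\alpha|=\ell}\delta_\alpha\,c^0_\alpha\prod_k\binom{s_k}{\alpha_k}.
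\end{equation}

\emph{Step 2: the leading term is not zero.} Among the visible $\alpha$ of order $\ell$ with $\delta_\alpha\ne0$, choose one whose support $B$ is minimal. If $B$ has at least two elements, pick $j\in B$. Otherwise pick $j\notin B$. Choose $s$ as above with support exactly $B\cup\{j\}$. The product of binomial coefficients in \eqref{diff} is nonzero precisely when $\alpha$ is supported in $B\cup\{j\}$.

Put $h_j=1$ and $h_k=\epsilon^{\tau_k}$ for $k\ne j$, where the $\tau_k>0$ are linearly independent over the rationals. All terms in \eqref{calpha} are nonnegative. So for visible $\alpha$, as $\epsilon\to0$,
\[
c^0_\alpha(h)\asymp\epsilon^{-e(\alpha)},\qquad e(\alpha)=\sum_{k\ne j}\tau_k(\alpha_k-1)^+.
\]
If $j\in B$, all the nonzero terms of $P_s$ have support $B$, and their exponents $e(\alpha)$ are distinct. If $B=\{k\}$, the term with $\alpha_k=\ell$ has strictly the largest exponent, because $\ell\ge2$. In both cases one term dominates, so $P_s\not\equiv0$.

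The formula for $\cR P_s$ makes sense on all of $(0,\infty)^d$. It defines a function that is homogeneous of degree $1-\ell$ and extends holomorphically to $\{\max_k|\arg h_k|<\pi/4\}$. This function is not identically zero, since $\cL_1\cR P_s=-P_s$. Its zeros in $\mathbb S$ therefore form a closed null set. By \eqref{diff}, $\nu_b\ne\nu'_b$ whenever $b/|b|$ lies in a given compact subset of $\mathbb S$ that avoids these zeros and $|b|$ is large enough. This proves the assertion about integer $b$.

\emph{Step 3: almost every real $b$.} In case II(b) it now suffices to prove that $b\mapsto\E_bW^s$ is real analytic. For $z\in\mathbb C^d$ with $|z_k|<b_k/2$, put
\[
M_n(z)=\prod_{i=1}^n\prod_{k=1}^d\left(\frac{1+z_k/H_{i-1,k}}{1+(z_1+\dots+z_d)/S_{i-1}}\right)^{X_{ik}}.
\]
For real $z$, this is the likelihood ratio of the first $n$ stages for the initial compositions $b+z$ and $b$. Hence, for real $z$,
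\[
\E_b[M_n(z)H_n^s]=\E_{b+z}(H_n-z)^s\longrightarrow\E_{b+z}W^s.
\]
For complex $z$,
\[
|M_n(z)|\le M_n(\operatorname{Re}z)\exp\Big(2\sum_{i,k}\frac{X_{ik}|z_k|^2}{H_{i-1,k}^2}\Big)\le CM_n(\operatorname{Re}z),
\]
because $\sum_iX_{ik}H_{i-1,k}^{-2}\le K\sum_{j\ge0}(b_k+j)^{-2}$. The holomorphic functions $\E_b[M_n(z)H_n^s]$ are thus uniformly bounded. By Montel's theorem, their limit for real $z$ is real analytic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
Put $x_n=\sum_{j\in J}Z_{nj}$. Then $\mathrm{Reg}_n\asymp\sum_{i<n}\E x_i$, so it suffices to prove that, for large $n$,
\begin{equation}\label{xn}
\E x_n\asymp n^{\theta-1}\int_0^{n^{1-\theta}}\min(1,u^{-\kappa})\,du.
\end{equation}

\emph{Upper bound.} Fix $j\in J$ and condition on $H_n=h$. By Lemma \ref{leC2}(i) and the Paley--Zygmund inequality, $W_j\ge h_j/2$ with probability at least $c$. By Markov's inequality, we may also require $W_I\le C|h|$ and keep probability at least $c/2$. On this event,
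\[
\zeta_I\le C|h|^{1/m_1}h_j^{-1/m_j}\le C|h|^{1/m_1}h_j^{-1/m_*}.
\]
Since $|h|\ge n$, it follows that $Z_{nj}\le C\min(1,n^{\theta-1}\zeta_I^{-m_*})$ on this event. Thus
\[
\E x_n\le C\,\E\min(1,n^{\theta-1}\zeta_I^{-m_*}).
\]
Theorem \ref{thD} gives $\PP(\zeta_I^{-m_*}>u)\le Cu^{-\kappa}$, and the upper bound in \eqref{xn} follows.

\emph{Lower bound.} Put $j=d_0+1$. We claim that for any fixed $C_1$ there is $c>0$ with
\begin{equation}\label{starve}
\PP\big(H_I(T)=b_I,\ H_j(T)\ge C_1e^{m_*T}\big)\ge ce^{-b_IT},\qquad T\ge1.
\end{equation}
Take $B=J$, and let $(v_k)_{k\in J}$ range over $[v_0,v_0+1]^J$, where $v_0$ is a large constant. As in Step 3 of the proof of Theorem \ref{thD}, $H(1)$ is $(J,R_0)$-good with probability at least $c$. By Lemma \ref{leB2}(iii), $H(T)$ is $(J,R')$-good with probability at least $ce^{-b_IT}\prod_{k\in J}e^{-m_kT/2}$. Such a state belongs to the event in \eqref{starve} if $v_0$ is large. A given state is good only for a set of $v$ of measure at most $C\prod_{k\in J}e^{-m_kT/2}$. Integrating over $v$ proves \eqref{starve}.

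Take $C_1$ large and condition on a state in the event of \eqref{starve}. By Lemma \ref{leC2}(i) and Doob's inequalities, with probability at least $1/2$ we have
\[
H_j(T+\tau)\ge\tfrac12e^{m_*\tau}H_j(T)\quad\text{and}\quad H_I(T+\tau)\le4b_Ie^{m_1\tau}\qquad\text{for all }\tau\ge0.
\]
Put $u=e^{m_*T}$. Then $H_j\ge cuH_I^\theta$ at all times after $T$, and $H_I=b_I$ before $T$. So, with probability at least $cu^{-\kappa}$, we have $x_n\ge c\min(1,uS_n^{\theta-1})$ for all $n$.

Finally, $S_n\le|b|+K\sum_{i\le n}\sum_kA_{ik}$. By Assumption \ref{as1} and the usual moment bounds for i.i.d.\ sums, $\PP(S_n>Cn)=O(n^{-\kappa})$ for a suitable $C$. Hence, for large $n$,
\[
\PP(x_n\ge cun^{\theta-1})\ge cu^{-\kappa}\qquad\text{for }e^{m_*}\le u\le n^{1-\theta}.
\]
Integrating in $u$ gives the lower bound in \eqref{xn}.
\end{proof}

\section{Technical results}\label{appB}

In this appendix Assumption \ref{as1} holds, and we use the notation introduced at the start of Appendix \ref{appA}. The first lemma says that $G$ is almost harmonic, with an error controlled by $\tilde G$, and that $\tilde G$ is in turn controlled by $G$.

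\begin{lemma}\label{leB1}
There are $p_0\ge1$ and a function $r_0\ge1$ with the following property. For $p\ge p_0$ and $r\ge r_0(p)$, there are $\lambda_*\ge1$ and $C$ such that, whenever $\ul(t)\ge\lambda_*$ and $h\in\mathcal H$,
\[
|\cA G|\le C\ul^{-1/2}\tilde G,\qquad \cA\tilde G\le-\tfrac12\tilde G+CG.
\]
\end{lemma}

\begin{proof}
In this proof, dependence of constants on $p$ and $r$ is shown by subscripts. We assume throughout that $\ul\ge1$.

\emph{Step 1: the colors in $B$.} Let $\phi(Q)$ be either $e^{-Q/2}$ or $\phi_p(Q)=(1+Q/(2p))^{-p}$. Put $F=D\phi(Q)$ and $F_p=D\phi_p(Q)$. By \eqref{comp}, the derivatives of $\phi(Q)$ of order $j\le3$ with respect to $y$ are bounded by $C_p(1+\|y\|)^{-2p-j}$. A stage changes $y$ by $\Delta=(Y_k/\sqrt{\lambda_k})_{k\in B}$, and $\|\Delta\|\le K|A|\ul^{-1/2}$. Since $1+\|y\|\le(1+\|y+\tau\Delta\|)(1+\|\Delta\|)$ for $0\le\tau\le1$, we get
\begin{equation}\label{incr}
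|F(t,h+Y)-F(t,h)|\le C_p\ul^{-1/2}|A|^{2p+2}F_p(t,h).
\end{equation}

Regard $F$ as a function of $(t,\xi)$, and expand its increment to second order. At fixed $h$ we have $\partial_t\xi_k=-m_kh_k/\lambda_k=-\Pi_h[Y_k/\lambda_k]$. So the first-order terms in $\xi$ cancel in $\cA F$. As $h_k/\lambda_k\le1+\|y\|$, the third-order remainder contributes at most
\[
C_pD(1+\|y\|)^{-2p-3}\,\E|A|^{2p+6}\sum_{k\in B}h_k\lambda_k^{-3/2}\le C_p\ul^{-1/2}F_p.
\]
For the second-order term, put $\varepsilon=\ul^{-1/2}+\min(1,h_U/\lambda_B)$. We claim that
\[
\big|\Pi_h[\Delta_k\Delta_l]-\sqrt{\lambda_k\lambda_l}\,\gamma_{kl}\big|\le C\varepsilon(1+\|y\|)^2.
\]
Suppose that $\|y\|\le\sqrt{\ul}/2$. Then $h_k/\lambda_k$ and $h_B/\lambda_B$ lie in $[1/2,3/2]$ and equal $1+O(\|y\|\ul^{-1/2})$. Also $h_B/|h|=1+O(\varepsilon)$ and $1/|h|\le2/\ul$. The claim then follows from \eqref{second}. Otherwise $1\le2\|y\|\ul^{-1/2}$, and the claim holds because both terms on the left are $O(1+\|y\|)$. Using $\Gamma'=-\gamma$, we conclude that
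\begin{equation}\label{AF}
\cA F=D\Big[\operatorname{tr}(\Gamma^{-1}\gamma)\Big(\frac\phi2+\phi'\Big)+\xi^\top\Gamma^{-1}\gamma\Gamma^{-1}\xi\,(\phi'+2\phi'')\Big]+\mathcal E,\qquad|\mathcal E|\le C_p\varepsilon F_p.
\end{equation}

For $\phi=e^{-Q/2}$ the bracket vanishes. For $\phi=\phi_p$, put $\sigma=Q/(2p+Q)$. Then
\[
\frac\phi2+\phi'=\frac\sigma2\phi,\qquad \phi'+2\phi''=\frac{(1-\sigma)^2}{4p}(2-Q)\phi.
\]
By \eqref{comp}, the trace is bounded and the quadratic form is comparable to $Q$. So the bracket is at most
\begin{equation}\label{student}
(C\sigma-cp\sigma^2)\phi_p\le(C_0/p-c_0p\sigma^2)\phi_p,
\end{equation}
where $C_0$ and $c_0$ do not depend on $p$.

\emph{Step 2: the bound for $G$.} If $h_U>b_U$, then $\cA G=0$, since the counts never decrease. If $h_U=b_U$, then with $F=De^{-Q/2}$,
\[
e^{-b_Ut}\cA G=\cA F+\big(b_U-\Pi_h[\II(X_U\ge1)]\big)F-\Pi_h\big[\II(X_U\ge1)(F(t,h+Y)-F(t,h))\big].
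\]
By \eqref{AF} and \eqref{incr}, the first and last terms are at most $C_p\ul^{-1/2}F_p$ in absolute value. The coefficient in the middle term is $\Pi_h[(X_U-1)^+]$, which is at most $C/|h|$ by \eqref{pair}. Moreover $1/|h|\le C(1+Q)/\ul$, because $|h|\ge|b|$, and $|h|<\ul/2$ forces $Q\ge c\ul$. This proves the first inequality.

\emph{Step 3: the bound for $\tilde G$.} Put $w=\prod_{k\in U}h_k^{-r}$ and $\omega_k=1-(1+Y_k/h_k)^{-r}$. Then $w(h+Y)/w(h)=\prod_{k\in U}(1-\omega_k)$, and
\begin{equation}\label{omega}
\frac r{h_k+r}\II(X_k\ge1)\le\omega_k\le\frac{rY_k}{h_k}.
\end{equation}
Apply the product rule to $F_pw$. By \eqref{incr} and \eqref{omega}, the product of the two increments contributes at most $C_{p,r}\ul^{-1/2}F_pw$. Let $\chi=1$ if $h_k>r$ for some $k\in U$, and $\chi=0$ otherwise. Then $\min(1,h_U/\lambda_B)\le\chi+dr/\ul$. So \eqref{AF} and \eqref{student} give
\begin{equation}\label{ratio}
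\frac{\cA\tilde G}{\tilde G}\le b_U+\frac{\cL w}w+\frac{C_0}p-c_0p\sigma^2+C_p\chi+C_{p,r}\ul^{-1/2}.
\end{equation}
Choose $p_0$ so that $C_0/p_0\le1/8$ and $c_0p_0/4\ge|b|+1$. Choose $r_0(p)$ so that for $r\ge r_0(p)$, with $C_p$ as in \eqref{ratio},
\[
\frac r{2K}\ge C_p+|b|+1,\qquad \frac{xr}{x+r}\ge x-\frac1{8d}\quad\text{for }0\le x\le|b|+1.
\]
We distinguish three cases. Here $o(1)$ refers to $\ul\to\infty$ with $p$ and $r$ fixed, uniformly in $h$.

If $\chi=1$, then \eqref{omega} and \eqref{hit} give $\cL w/w\le-r/(2K)$. So \eqref{ratio} is at most $-7/8+o(1)$.

If $\chi=0$ and $Q\ge2p$, then $\sigma\ge1/2$ and $\cL w\le0$. Again \eqref{ratio} is at most $-7/8+o(1)$.

If $\chi=0$ and $Q<2p$, then $|h|\ge\ul/2$ for large $\ul$. By \eqref{omega}, \eqref{pair} and \eqref{hit}, with sums over $U$,
\[
\frac{\cL w}w\le-\sum_k\Pi_h[\omega_k]+\sum_{k<l}\Pi_h[\omega_k\omega_l]\le-\sum_k\frac{h_kr}{h_k+r}+o(1).
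\]
Each $h_k$ is either $b_k$ or at least $b_k+1$. So \eqref{ratio} is at most $1/4-\II(h_U>b_U)+o(1)$.

Take $\lambda_*$ so large that the $o(1)$ terms are at most $1/4$. Then $\cA\tilde G\le-\tilde G/2$ outside the set $\{h_U=b_U,\ Q<2p\}$. On this set $\cA\tilde G\le\tilde G/2$ and $\tilde G\le C_{p,r}G$. This proves the second inequality.
\end{proof}

\begin{lemma}\label{leB2}
Fix $p$, $r$ and $\lambda_*$ as in Lemma \ref{leB1}. Let the process start from $h\in\mathcal H$ at a time $t_0$ with $\ul(t_0)\ge\lambda_*$, and let $t\ge t'\ge t_0$.
\begin{enumerate}[label=(\roman*)]
\item $\E\tilde G(t,H(t))\le C\tilde G(t_0,h)$.
\item $|\E G(t,H(t))-\E G(t',H(t'))|\le C\ul(t')^{-1/2}\tilde G(t_0,h)$.
\item For every $R$ there are $R'$, $L$ and $c$ such that, if $\ul(t_0)\ge L$ and $h$ is $(B,R)$-good at time $t_0$, then
\[
\E G(t,H(t))\ge ce^{b_Ut_0}D(t_0),\qquad
\PP\big(H(t)\text{ is }(B,R')\text{-good}\big)\ge ce^{-b_U(t-t_0)}\frac{D(t_0)}{D(t)}.
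\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u(t)=\E G(t,H(t))$ and $\tilde u(t)=\E\tilde G(t,H(t))$. Dynkin's formula and Lemma \ref{leB1} give $|u'|\le C\ul^{-1/2}\tilde u$ and $\tilde u'\le-\tilde u/2+Cu$. As $G\le C\tilde G$,
\[
\tilde u(t)\le\tilde u(t_0)+C\sup_{t_0\le\tau\le t}u(\tau)\le C\tilde u(t_0)+C\int_{t_0}^t\ul(\tau)^{-1/2}\tilde u(\tau)\,d\tau.
\]
Since every $m_k\ge1$, we have $\int_{t'}^\infty\ul^{-1/2}\le2\ul(t')^{-1/2}$. Gronwall's inequality gives (i), and then (ii) follows.

For a $(B,R)$-good state, both $u(t_0)$ and $\tilde u(t_0)$ are comparable to $e^{b_Ut_0}D(t_0)$, with constants depending on $R$. If $L$ is large, (ii) gives $u(t)\ge u(t_0)/2$. This is the first inequality of (iii). Next, $G/\tilde G\to0$ uniformly as $\|y\|\to\infty$. By (i), we can choose $R'$ so that the states with $\|y\|^2>R'$ contribute at most $u(t_0)/4$ to $u(t)$. The rest of $u(t)$ comes from $(B,R')$-good states, on which $G\le e^{b_Ut}D(t)$. The second inequality follows.
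\end{proof}

The last lemma starts the growth of one more color. It is essential that the radius $R'$ does not depend on the size $M$ to which this color is brought.

\begin{lemma}\label{leB3}
For every $R$ there is $R'$ such that, for every $M$, there are $S_*$ and $c$ with the following property. Suppose that $k\in U$, $\max(1,b_k)\le\lambda_k(t+1)\le M$ and $\ul(t)\ge1$. If $H(t)=h$ is $(B,R)$-good and $|h|\ge S_*$, then $H(t+1)$ is $(B\cup\{k\},R')$-good with probability at least $c$.
\end{lemma}

\begin{proof}
Define a law $\PP^*$ on $[t,t+1]$ by changing the rates of the stages. Stages with $X_U=0$ keep their rates. As long as $H_k<\lambda_k(t+1)$, the rates of stages with $X_k=X_U=1$ and $|A|\le a$ are multiplied by a constant $\Lambda\ge1$. All other stages are suppressed.

Under $\PP^*$ there are at most $M+1$ accelerated stages, and $H_U\le M':=|b|+M+a$. The original rate of the stages with $X_U\ge1$ is at most $H_U$. The likelihood ratio for jump processes therefore satisfies
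\begin{equation}\label{lr}
d\PP^*/d\PP\le\Lambda^{M+1}e^{M'}.
\end{equation}
We have $\II(X_k=X_U=1)\ge X_k-X_k(X_U-1)$. By \eqref{pair}, if $S_*$ is large, the accelerated stages occur at rate at least $\Lambda b_k/4$ until color $k$ reaches its target. Choose $\Lambda=\Lambda(M)$ so that a Poisson variable of mean $\Lambda b_k/4$ exceeds $M+1$ with probability at least $3/4$. Then $0\le H_k(t+1)-\lambda_k(t+1)\le a$ with $\PP^*$-probability at least $3/4$.

Let $l\in B$. By \eqref{pair}, at any state $h$ that is visited, the change of rates alters $\Pi_h[Y_l]$ and $\Pi_h[Y_l^2]$ by at most
\[
C\Lambda M'h_l/|h|\le C\Lambda M'\sqrt{h_l/S_*}.
\]
Increase $S_*$ so that this is at most $\sqrt{h_l}$. The new generator then satisfies
\[
\cA^*(h_l-\lambda_l)^2\le2m_l(h_l-\lambda_l)^2+2|h_l-\lambda_l|\sqrt{h_l}+C(1+h_l)\le C\big((h_l-\lambda_l)^2+\lambda_l\big),
\]
where $C$ depends on neither $M$ nor $\Lambda$. By Gronwall's inequality, the $\PP^*$-mean of $\sum_{l\in B}y_l^2$ at time $t+1$ is at most $C(1+R)$. Put $R'=4C(1+R)+a^2$. By Markov's inequality, $H(t+1)$ is $(B\cup\{k\},R')$-good with $\PP^*$-probability at least $1/2$. Now apply \eqref{lr}.
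\end{proof}

\section{Some auxiliary results}\label{appC}

Only conditions I--III are assumed here. Write $(x)_j=x(x-1)\cdots(x-j+1)$ and $(h)_\beta=\prod_k(h_k)_{\beta_k}$. Put $\rho_j=\E(N)_j/\bar N$, so that $\rho_j>0$ exactly when $j\le K$.

\begin{lemma}\label{leC1}
If $|\beta|>K$, then $\Pi_h[(X)_\beta]=0$. If $1\le|\beta|\le K$, then $\Pi_h[(X)_\beta]$ equals $\rho_{|\beta|}(h)_\beta|h|/(|h|)_{|\beta|}$ in case II(a), and $\rho_{|\beta|}h^\beta|h|^{1-|\beta|}$ in case II(b). Consequently $\Pi_h[X_k]=h_k$, and
\begin{align}
\Pi_h[X_kX_l]&=\delta_{kl}h_k+\rho_2h_kh_l/|h|+O\big(\sqrt{h_kh_l}/|h|\big),\label{second}\\
\Pi_h[X_k(X_l-\delta_{kl})]&\le Ch_kh_l/|h|,\label{pair}\\
\Pi_h[\II(X_k\ge1)]&\ge\max\big(h_k/K,\ h_k-Ch_k^2/|h|\big).\label{hit}
\end{align}
\end{lemma}

\begin{proof}
The first formulas are the factorial moments of the hypergeometric and multinomial laws. The case $|\beta|=2$ gives \eqref{second} and \eqref{pair}. For \eqref{hit}, use $\II(X_k\ge1)\ge\max(X_k/K,\ X_k-(X_k)_2)$.
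\end{proof}

If $j\ge1$ and $\E|A|^j<\infty$, then $\cL|h|^j\le C|h|^j$ on $\mathcal H$. By stopping and Gronwall's inequality, the process does not explode and $\E|H(t)|^j<\infty$. Since $H(t)$ is nondecreasing, under Assumption \ref{as1} Dynkin's formula applies to every $F(t,h)$ for which $F$ and $\partial_tF$ grow at most polynomially in $h$, locally uniformly in $t$.

\begin{lemma}\label{leC2}
Let the process start from an admissible $h$.
\begin{enumerate}[label=(\roman*)]
\item The process $e^{-m_kt}H_k(t)$ is a martingale. It converges almost surely and in $L^2$ to a limit $W_k\in(0,\infty)$, with $\E W_k=h_k$ and $\operatorname{Var}W_k\le Kq_{kk}h_k$.
\item For $j\ge1$, we have $\E H_k(t)^{-j}\le h_k^{-j}\exp\big(-\frac{jh_k}{K(h_k+j)}\,t\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A draw of color $k$ adds at least one ball. By \eqref{hit} and Bernoulli's inequality,
\[
\cL h_k^{-j}\le-\frac{h_k}K\cdot\frac j{h_k+j}\,h_k^{-j}.
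\]
The function $x\mapsto x/(x+j)$ is increasing, so (ii) follows. In particular $H_k(t)\to\infty$ almost surely.

Next, $\cL h_k=m_kh_k$ and $\Pi_h[Y_k^2]\le Kq_{kk}h_k$. Hence $e^{-m_kt}H_k(t)$ is a martingale whose variance is at most $Kq_{kk}h_k\int_0^\infty e^{-m_k\tau}d\tau$. Finally, the Markov property and Chebyshev's inequality give $\PP(W_k=0)\le Kq_{kk}\,\E H_k(t)^{-1}$, which tends to zero.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ALS} Aguech, R., Lasmar, N. and Selmi, O. (2018). Unbalanced urn model with random addition. arXiv:1802.04489.
\bibitem{AMS09} Aletti, G., May, C. and Secchi, P. (2009). A central limit theorem, and related results, for a two-color randomly reinforced urn. \emph{Adv. in Appl. Probab.} \textbf{41}.
\bibitem{AMS12} Aletti, G., May, C. and Secchi, P. (2012). A functional equation whose unknown is $\mathcal P([0,1])$ valued. \emph{J. Theoret. Probab.} \textbf{25}.
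\bibitem{Ath} Athreya, K. B. (1969). On a characteristic property of P\'olya's urn. \emph{Studia Sci. Math. Hungar.} \textbf{4}.
\bibitem{AK} Athreya, K. B. and Karlin, S. (1968). Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. \emph{Ann. Math. Statist.} \textbf{39}.
\bibitem{CK} Chen, M.-R. and Kuba, M. (2013). On generalized P\'olya urn models. \emph{J. Appl. Probab.} \textbf{50}.
\bibitem{CW} Chen, M.-R. and Wei, C.-Z. (2005). A new urn model. \emph{J. Appl. Probab.} \textbf{42}.
\bibitem{CLM22} Crimaldi, I., Louis, P.-Y. and Minelli, I. G. (2022). An urn model with random multiple drawing and random addition. \emph{Stochastic Process. Appl.} \textbf{147}.
\bibitem{CLM23} Crimaldi, I., Louis, P.-Y. and Minelli, I. G. (2023). Statistical test for an urn model with random multidrawing and random addition. \emph{Stochastic Process. Appl.} \textbf{158}.
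\bibitem{DH} Delyon, B. and Hu, Y. (2006). Simulation of conditioned diffusion and application to parameter estimation. \emph{Stochastic Process. Appl.} \textbf{116}.
\bibitem{EP} Eggenberger, F. and P\'olya, G. (1923). \"Uber die Statistik verketteter Vorg\"ange. \emph{Z. Angew. Math. Mech.} \textbf{3}.
\bibitem{FP} Fournier, N. and Printems, J. (2010). Absolute continuity for some one-dimensional processes. \emph{Bernoulli} \textbf{16}.
\bibitem{J06} Janson, S. (2006). Limit theorems for triangular urn schemes. \emph{Probab. Theory Related Fields} \textbf{134}.
\bibitem{J24} Janson, S. (2024). Almost sure and moment convergence for triangular P\'olya urns. arXiv:2402.01299.
\bibitem{KS} Kuba, M. and Sulzbach, H. (2017). On martingale tail sums in affine two-color urn models with multiple drawings. \emph{J. Appl. Probab.} \textbf{54}. arXiv:1511.01618.
\bibitem{MF} May, C. and Flournoy, N. (2009). Asymptotics in response-adaptive designs generated by a two-color, randomly reinforced urn. \emph{Ann. Statist.} \textbf{37}.
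\bibitem{MPS} Muliere, P., Paganoni, A. M. and Secchi, P. (2006). A randomly reinforced urn. \emph{J. Statist. Plann. Inference} \textbf{136}.
\bibitem{YHLB} Yang, L., Hu, J., Li, J. and Bai, Z. (2024). Asymptotic properties of a multicolored random reinforced urn model with an application to multi-armed bandits. arXiv:2406.10854.
\bibitem{YYJ} Yang, L., Yan, X. and Jiang, D. (2026). Asymptotic theory and sequential testing for adaptive bandits. arXiv:2602.22768.
\bibitem{ZHCC} Zhang, L.-X., Hu, F., Cheung, S. H. and Chan, W. S. (2014). Asymptotic properties of multicolor randomly reinforced P\'olya urns. \emph{Adv. in Appl. Probab.} \textbf{46}.
\end{thebibliography}

\end{document}
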